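\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\probl}[3]{\begin{flushleft}\fbox{\begin{minipage}{0.97\textwidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Output:} #3\end{minipage}}\end{flushleft}}
\newcommand{\dist}{\texttt{dist}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cross}{\mathrm{cr}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Pnet}{\Pi_{\mathrm{net}}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Mid}{\mathsf{Mid}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\Emp}{\mathsf{Empty}}

\title{On diverse optimal networks with a fixed number of demands}
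\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General exact algorithms for diverse solutions usually need small solutions, a small target distance, or an input graph of small width.
We show that, for a large class of network design problems, it is enough to fix the number of solutions and the number of demands.
Consider a fixed number of instances of \textsc{Directed Steiner Network} on one positively weighted digraph, each with a fixed number of demands.
In deterministic polynomial time, we list all the vectors of Venn diagram cardinalities that their optimal arc sets can realize, with a witness for each.
Disjointness and the Hamming, Jaccard and Otsuka--Ochiai distances can therefore be optimized exactly.
The same holds for concave costs with unit demands and, in undirected graphs, for all monotone subadditive costs, provided that single demands pay positive prices that agree on each edge up to a fixed factor.
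This generalizes both the polynomial-time solvability of \textsc{Directed Steiner Network} and the recent one of directed disjoint shortest paths, although an optimal network need not split into a bounded number of shortest paths.
The algorithm is a signed counting procedure. In particular, it counts the $r$-tuples of minimum Steiner trees, on $t$ terminals each, that have prescribed sizes and pairwise intersection sizes, in time $n^{O(r^2+rt\log(rt))}$.
\end{abstract}

\section{Introduction}

A \emph{diversity problem} asks for $r$ good solutions of a combinatorial problem that are far from each other.
Such a collection lets a user decide according to criteria that the model leaves out.
A basic question is when the tractability of a problem passes to its diverse variant.

The general answers bound one of three quantities.
The first is the width of the input graph~\cite{BFJ22,DM24}.
The second is the required Hamming distance~\cite{FGP21,EKW24,Kum25}.
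The third is the size of the solutions~\cite{Kum25,BRV26,ACN26}.
In this last line, Baste, Robin and Voge~\cite{BRV26} turn a completion algorithm into a parameterized algorithm for the diverse variant.
They need a monotonicity condition, called natural diversity, which they establish for the Hamming, Jaccard and Otsuka--Ochiai distances when all solutions have the same size.
Their final example is \textsc{Minimum Steiner Tree}, and they observe that the $r$ trees may be asked to span different terminal sets.

In network design, none of the three quantities has to be small for one optimal solution to be computable.
What matters is the number of terminals.
Feldman and Ruhl~\cite{FR06} showed that even \textsc{Directed Steiner Network} is polynomial for every fixed number of demands.
For diverse solutions much less is known.
Kumabe~\cite{Kum25} handles Steiner trees with few terminals when the Hamming distance is also a parameter.
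Hanaka et al.~\cite{HKK22} maximize the sum of Hamming distances of shortest paths with common ends.

The simplest case with different terminals shows the difficulty.
With one demand per solution and disjointness as the distance, it is the disjoint shortest paths problem of Eilam-Tzoreff~\cite{ET98}.
For a fixed number of paths, it was solved in undirected graphs by Lochet~\cite{Loc21}, and in digraphs only in 2026, by Cao, Qi and Wang~\cite{CQW26}, Lochet, Ramanujan and Saurabh~\cite{LRS26}, and Amiri~\cite{Ami26}.
One cannot reach directed Steiner networks from these results by guessing a few vertices.
Already with two demands, the optimal network may be arbitrarily large and contain no shortest path with four arcs (Section~\ref{sec:concave}).

\paragraph{Our results.}
We prove that diverse optimal networks can be found exactly in polynomial time once the number $r$ of networks and the number $p$ of demands per network are fixed.
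Weights are positive, there are no capacities, and networks are compared as edge sets.
The distance can be any efficiently computable function of the cardinalities in the Venn diagram of these sets.
Natural diversity is not needed, and the solutions may have different sizes.

For \textsc{Directed Steiner Network}, and more generally for concave costs with unit demands, the running time is
\[
n^{O(q+rp^2\log(2rp))}
\]
(Theorem~\ref{th:concave}).
Here $q=1$ for disjointness and for the sum of Hamming distances, $q=O(r^2)$ for the other distances of~\cite{BRV26}, and $q<2^r$ in general.
Each network may even be optimal for its own cost function, as long as the prices of a single demand on an edge agree up to a fixed factor $\alpha$, which then enters the exponent.
The problem is NP-hard as soon as one of $r$, $p$ and $\alpha$ is unbounded.
In undirected graphs we allow all monotone subadditive costs under the same condition (Theorem~\ref{th:undirected}).
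For minimum Steiner trees we get a smaller exponent and count the diverse tuples (Theorem~\ref{th:steiner}).
These are not fixed-parameter algorithms, and for Theorem~\ref{th:concave} none exists unless $\mathrm{FPT}=\mathrm{W}[1]$.

Everything follows from one meta-algorithm (Theorem~\ref{th:main}).
It computes weighted counts of optimal systems of walks, provided that these systems are \emph{packed}, which means that they spend little length in any set of small diameter.
We then show that optimal networks are packed, even though their paths can be far from shortest.

Several ingredients have earlier sources.
Packed systems are a directed analogue of the packed curves of Driemel, Har-Peled and Wenk~\cite{DHW12}.
Width bounds are known for graphs of linear growth~\cite{CDG23}, for undirected graphs covered by few shortest paths~\cite{DFP24,BDG25,CFH26}, and for one minimal Steiner network~\cite{FM16}.
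Lemma~\ref{lem:sep} is ball growing in the style of Leighton and Rao~\cite{LR99}, with the choice between in-balls and out-balls used in~\cite{BNW22}.
Equation~\eqref{eq:kappa} is a form of the inversion over partitions that turns subgraph counts into homomorphism counts~\cite{CDM17}.
Subtraction was used for two shortest paths in~\cite{AVW24,CKS25}.
Our main additions are the rerouting argument for optimal networks (Lemma~\ref{lem:concave}), a bisection that works for all packed systems at once (Lemma~\ref{lem:bisect}), and a recurrence that uses this bisection to count each object exactly once.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:algo} gives the meta-algorithm and its proof.
Section~\ref{sec:dist} describes the distances that it handles.
Section~\ref{sec:ex} applies it to network design, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
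\label{sec:prelim}

\paragraph{Sets.}
We write $\N$ for the non-negative integers, $[a,b]$ for the integers from $a$ to $b$, and $\sd$ for the symmetric difference.
The bit length of the whole input is $n$.

\paragraph{Graphs.}
A graph $G=(V,E)$ is \emph{mixed} and has no loops: each edge is either directed or undirected.
Each edge has a positive integer weight $w(e)$.
Walks respect the directions, and the length of a walk is its total weight.
A \emph{visit} is an occurrence of a vertex in a walk, and a \emph{trail} is a walk that repeats no edge.

Let $\Lambda=\sum_{e\in E}w(e)$.
Let $\delta(u,v)$ be the minimum length of a walk from $u$ to $v$, or $\Lambda$ if there is none.
This is the usual distance truncated at $\Lambda$, so it satisfies the triangle inequality.
We put $\delta^\circ(u,v)=\delta(u,v)+\delta(v,u)$.
A set $B\subseteq V$ has \emph{diameter at most $\Delta$} if $\delta(u,v)\le\Delta$ for all $u,v\in B$.
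A \emph{demand} is a pair $(s,t)$ of distinct vertices such that $G$ has a walk from $s$ to $t$.

\paragraph{Properties.}
As in~\cite{BRV26}, we write $(I,S)\vdash\Pi$ when $S$ is a solution of the input $I$ for the property $\Pi$.
A \emph{network instance} $I$ on $G$ consists of a list of $p\ge1$ demands and, for each edge $e$, a function $c_e:2^{[1,p]}\to\N$ with $c_e(\emptyset)=0$.
We require $c_e$ to be monotone and subadditive, that is,
\[
c_e(J)\le c_e(J\cup J')\le c_e(J)+c_e(J').
\]
For an integer $\alpha\geq 1$, the instance has \emph{distortion} $\alpha$ if $w(e)\le c_e(\{j\})\le\alpha w(e)$ for all $e$ and $j$.
It is \emph{concave} if each $c_e(J)$ is a concave function of $|J|$. We then write $c_e(|J|)$, and the input lists only these values.

A \emph{routing} chooses a path for each demand.
Its cost is $\sum_e c_e(J_e)$, where $J_e$ is the set of demands that use $e$.
We write $(I,S)\vdash\Pnet$ if $S$ is the set of edges used by some routing of minimum cost.

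\textit{Example:} If $c_e(J)=w(e)$ for all $J\ne\emptyset$, the instance is concave and has distortion $1$.
Its solutions are the edge sets of minimum weight that contain a path for every demand.
This is \textsc{Directed Steiner Network} in digraphs and \textsc{Steiner Forest} in undirected graphs.
Other concave functions give buy-at-bulk network design.

\paragraph{Packed systems.}
Given $k$ demands $(s_j,t_j)$, a \emph{system} is a tuple $\W=(W_1,\dots,W_k)$ in which $W_j$ is a walk from $s_j$ to $t_j$.
Its \emph{load} $x_e(\W)\in\N^k$ records how many times each walk traverses $e$.
For $U\subseteq V$, let $\cross_\W(U)$ be the total number of traversals of edges with exactly one end in $U$.

\begin{definition}[packed]
\label{def:packed}
A system is \emph{$h$-packed} if the following holds for every $\Delta\ge0$ and every $B\subseteq V$ of diameter at most $\Delta$.
There are at most $h$ subwalks of its walks, called \emph{stretches}, that start and end in $B$, contain all the visits to $B$, and have total length at most $h\Delta$.
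\end{definition}

A stretch may consist of a single visit.
Taking $B=\{v\}$ and $\Delta=0$ shows that an $h$-packed system visits each vertex at most $h$ times.
Hence it traverses each edge at most $2h$ times, and each of its walks has at most $h|V|$ edges.

\textit{Example:} A system of $k$ shortest paths is $k$-packed.
On each path, take the stretch from the first visit to $B$ to the last one.

\paragraph{Diversity problems.}
An \emph{$r$-distance function} $\dist$ maps $r$-tuples of edge sets to real numbers.
We study the problem of~\cite{BRV26} for the property $\Pnet$.

\probl{$\dist$-Diverse Networks}
{A weighted graph $G$, network instances $I_1,\dots,I_r$ on $G$, and a rational number $d$.}
{Sets $S_1,\dots,S_r$ with $(I_i,S_i)\vdash\Pnet$ for all $i$ and $\dist(S_1,\dots,S_r)\ge d$, or \texttt{No} if there are none.}

\section{General algorithm}
\label{sec:algo}

The main theorem is a counting statement. Distances will be encoded in the weights $\omega_e$ in Section~\ref{sec:dist}.

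\begin{theorem}
\label{th:main}
Let $G$ be a weighted graph with $k$ demands, let $h\ge\max(k,2)$ be an integer, and let $\mathcal R$ be a commutative ring.
For each edge $e$, let $\gamma_e:\N^k\to\N$ and $\omega_e:\N^k\to\mathcal R$ satisfy $\gamma_e(0)=0$ and $\omega_e(0)=1$.
Call a system \emph{optimal} if it minimizes $\sum_e\gamma_e(x_e(\W))$. Suppose that:
\begin{itemize}
\item $\gamma_e(x+x')\le\gamma_e(x)+\gamma_e(x')$ for all $e$, $x$ and $x'$, and
\item every optimal system is $h$-packed.
\end{itemize}
Then
\[
Z=\sum_{\W\text{ optimal}}\ \prod_{e\in E}\omega_e(x_e(\W))
\]
can be computed deterministically with $(hn)^{O(h\log h)}$ operations.
An operation is an arithmetic operation on integers, a ring operation, or an evaluation of $\gamma_e$ or $\omega_e$ at a vector whose entries sum to at most $2h$.
\end{theorem}

Here is the idea of the proof.
Partial solutions are hard to combine because they may meet on an edge without our knowing it.
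We therefore expand $Z$ into a signed sum over objects, called pieces, that declare some of their meetings and say nothing about the others.
Pieces can be glued freely along their boundaries.
A piece with a small boundary is decomposed by removing one block.
A piece with a large boundary is decomposed along the closest minimum cut between two halves of that boundary.
Packedness lets us choose the halves in advance so that this cut is never trivial.
Being the closest minimum cut is a separate condition on each side, and we count the sides that satisfy it by subtraction.

We first construct the halves, and then define pieces.
Algorithm~\ref{alg:count} is proved correct in Lemma~\ref{lem:correct}, and its running time is bounded in Lemma~\ref{lem:time}.

\subsection{One bisection for all packed systems}

In this subsection, $T$ is a set of $N$ objects, each located at a vertex.
Distances between objects are those between their locations, and $T_U$ is the set of objects located in $U\subseteq V$.
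Let $L=\lceil\log_2N\rceil$.

\begin{lemma}
\label{lem:sep}
Suppose that every vertex hosts fewer than $9N/10$ objects.
In polynomial time one can find a vertex $z$, a number $\lambda>0$, and sets $T_1,T_2\subseteq T$ of size at least $N/20$ such that, with $\rho=\lambda/(2L)$:
\begin{itemize}
\item $\delta^\circ(z,a)\le\lambda$ for all $a\in T_1$, and
\item either $\delta(a,b)\ge\rho$ for all $(a,b)\in T_1\times T_2$, or $\delta(b,a)\ge\rho$ for all $(a,b)\in T_1\times T_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $z$ and $\lambda$, with $\lambda$ minimum, such that $P=\{a\in T:\delta^\circ(z,a)\le\lambda\}$ has at least $9N/10$ elements.
By assumption, $\lambda>0$.
By minimality, for every vertex $y$ more than $N/10$ objects $b$ satisfy $\delta^\circ(y,b)\ge\lambda$.
Call $y$ \emph{forward} if at least $N/20$ objects satisfy $\delta(y,b)\ge\lambda/2$.
Otherwise call it \emph{backward}; then at least $N/20$ objects satisfy $\delta(b,y)\ge\lambda/2$.

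We repeat the following round.
Let $y$ be the location of an object of $P$.
We describe the case where $y$ is forward; in the other case all distances are reversed.
Let $P_i=\{a\in P:\delta(y,a)\le i\rho\}$.
Since $|P_0|\ge1$ and $|P_L|\le2^L$, some $i\in[0,L-1]$ satisfies $|P_{i+1}|\le2|P_i|$.

If $|P_i|\ge N/20$, we return $T_1=P_i$ and $T_2=\{b\in T:\delta(y,b)\ge\lambda/2\}$.
This is correct because $\delta(a,b)\ge\lambda/2-i\rho\ge\rho$ on $T_1\times T_2$.
Otherwise we record $P_i$ as a forward \emph{core} and delete $P_{i+1}$ from $P$.
Then $\delta(a,b)>\rho$ for every $a$ in this core and every $b$ that remains in $P$.

We stop as soon as the cores of one kind, forward or backward, contain at least $N/20$ objects.
Up to and including that moment, all the cores together contain fewer than $3N/20$ objects, so fewer than $6N/20$ objects have been deleted.
Thus $P$ always keeps more than $N/2$ objects.
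We return the union of the cores of that kind as $T_1$, and the final $P$ as $T_2$.
\end{proof}

From now on, let $\theta=10^5h\lceil\log_2h\rceil$.
Every $N\ge\theta$ satisfies $N>1760\,h\lceil\log_2N\rceil$.

\begin{lemma}
\label{lem:bisect}
Suppose that $N\ge\theta$ is even and that every vertex hosts at most $h$ objects.
From $G$ and $T$ alone, one can compute in polynomial time a set $A_T\subseteq T$ of size $N/2$ with the following property.
For every $h$-packed system $\W$, there is a set $U\subseteq V$ with
\[
\cross_\W(U)+|A_T\sd T_U|<N/2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sep}.
Let $\psi(v)=\min_{a\in T_1}\delta(a,v)$ in its first case, and $\psi(v)=\min_{a\in T_1}\delta(v,a)$ in its second case.
Define
\[
f(v)=\min\big(\rho,\ \max(\psi(v),\ \delta(z,v)+\delta(v,z)-\lambda)\big).
\]
Then $0\le f\le\rho$, with $f=0$ on $T_1$ and $f=\rho$ on $T_2$.
Moreover $f=\rho$ outside the set $B=\{v:\delta^\circ(z,v)\le2\lambda\}$, which has diameter at most $\Delta=4\lambda$.
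Let $A_T$ consist of the $N/2$ objects with the smallest values of $f$, with ties broken arbitrarily.

Let $\W$ be $h$-packed, and take its stretches for $B$ and $\Delta$.
The \emph{variation} of a function $g$ along a walk is the sum of $|g(u)-g(v)|$ over consecutive visits $u,v$.
Suppose that $g(v)-g(u)\le\delta(u,v)$ for all $u$ and $v$.
Along a stretch of length $\ell$ from $a$ to $b$, the increases of $g$ sum to at most $\ell$.
Its decreases therefore sum to at most $\ell+g(a)-g(b)\le\ell+\Delta$, and its variation is at most $2\ell+\Delta$.

Each of $\psi$, $\delta(z,\cdot)$ and $\delta(\cdot,z)$ is such a function, up to sign, and the variation of $f$ is at most the sum of their variations.
So the stretches contribute at most $3(2h\Delta+h\Delta)=9h\Delta$ to the variation of $f$ along $\W$.
Any other traversal on which $f$ changes has an end in $B$, and so comes just before or just after a stretch.
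There are at most $2h$ of these, and each contributes at most $\rho\le\Delta$.
The total variation is at most $11h\Delta=88hL\rho$.

This variation equals $\int_0^\rho\cross_\W(\{v:f(v)<s\})\,ds$.
Hence, for some $0<s<\rho$, the set $U=\{v:f(v)<s\}$ satisfies $\cross_\W(U)\le88hL<N/20$.
The set $T_U$ contains $T_1$ and avoids $T_2$, so $N/20\le|T_U|\le19N/20$.
One of $A_T$ and $T_U$ contains the other, and therefore $|A_T\sd T_U|\le9N/20$.
\end{proof}

\subsection{Pieces and frames}

We now work under the assumptions of Theorem~\ref{th:main}.
Let $\opt$ be the cost of an optimal system, and let $m=h|V|$.

A \emph{port} is a triple $(j,\tau,v)\in[1,k]\times[0,m]\times V$. It has index $j$, time $\tau$ and location $v$.
A \emph{step} is a tuple $(j,\tau,e,u,v)$ with $j\in[1,k]$ and $\tau\in[1,m]$, where the edge $e$ can be traversed from $u$ to $v$.
Its \emph{slot} is $(j,\tau)$, and its ports are $(j,\tau-1,u)$ and $(j,\tau,v)$.
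A set of steps is \emph{consistent} if their slots are distinct and any two of them with slots $(j,\tau)$ and $(j,\tau+1)$ share a port.

A \emph{block} $b$ is a consistent set of between $1$ and $2h$ steps on a common edge $e$.
Let $x(b)\in\N^k$ count its steps of each index, and let $\gamma(b)=\gamma_e(x(b))$ be its cost.
A partition $\pi$ of $b$ is \emph{tight} if $\sum_{b'\in\pi}\gamma(b')=\gamma(b)$.
The partition $\{b\}$ is tight, so the equations
\begin{equation}
\label{eq:kappa}
\omega_e(x(b))=\sum_{\pi\text{ tight partition of }b}\ \prod_{b'\in\pi}\kappa(b')
\end{equation}
define values $\kappa(b)\in\mathcal R$ by induction on $|b|$.

A \emph{piece} $X$ is a non-empty set of pairwise disjoint blocks whose union is consistent.
Different blocks of a piece may lie on the same edge.
We put $\gamma(X)=\sum_{b\in X}\gamma(b)$ and $\kappa(X)=\prod_{b\in X}\kappa(b)$.
Let $\partial X$ be the set of ports that belong to exactly one step of $X$, with $\partial\emptyset=\emptyset$ and $\partial b=\partial\{b\}$.

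A \emph{frame} $T$ is a non-empty set of ports in which no two ports have the same index and time, and each index occurs an even number of times.
Its \emph{slots} are the pairs $(j,\tau)$ such that an odd number of its ports have index $j$ and time less than $\tau$.
For a piece $X$, the set $\partial X$ is a frame, called the frame of $X$, and it has the same slots as $X$.

A \emph{split} of a frame $T$ is an ordered pair of frames $(T',T'')$ that have no common slot and satisfy $T'\sd T''=T$.
Their slots then partition those of $T$ into two non-empty sets.
Partitioning a piece into two pieces gives a split of its frame.
Conversely, if $(T',T'')$ is a split of $T$, then the union of \emph{any} two pieces with frames $T'$ and $T''$ is a piece with frame $T$.
Indeed, two steps in consecutive slots that did not share a port would leave in $T$ two ports with the same index and time.

A \emph{root frame} has the form $\{(j,0,s_j),(j,\ell_j,t_j):j\in[1,k]\}$, with all $\ell_j\in[1,m]$.
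A piece whose frame is a root frame is \emph{complete}.

\begin{lemma}
\label{lem:expand}
Every complete piece has cost at least $\opt$.
The steps of a complete piece of cost $\opt$ form an optimal system, and $Z$ is the sum of $\kappa(X)$ over all such pieces $X$.
\end{lemma}

\begin{proof}
A complete piece is a system, with at most $m$ steps per walk, together with a partition into blocks of its steps on each edge.
By subadditivity, the piece costs at least as much as the system, and so at least $\opt$.
Equality holds exactly when the system is optimal and the partition on every edge is tight.
As optimal systems are $h$-packed, the bounds $m$ and $2h$ exclude none of these systems and none of their partitions.
For a fixed optimal system $\W$, the sum of $\kappa(X)$ factors over the edges, and by~\eqref{eq:kappa} it equals $\prod_e\omega_e(x_e(\W))$.
\end{proof}

A piece is \emph{useful} if it is a subset of a complete piece of cost $\opt$.
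A frame is \emph{useful} if it is the frame of a useful piece.
For a useful frame $T$, let $\mu(T)$ be the minimum cost of a piece with frame $T$.

\begin{lemma}
\label{lem:exchange}
If $T$ is a useful frame, then a piece with frame $T$ is useful if and only if its cost is $\mu(T)$.
\end{lemma}

\begin{proof}
Let $X\subseteq X^*$, where $X$ has frame $T$ and $X^*$ is complete of cost $\opt$.
For every piece $\widetilde X$ with frame $T$, the set $(X^*\setminus X)\cup\widetilde X$ is a complete piece.
By Lemma~\ref{lem:expand}, $\gamma(\widetilde X)\ge\gamma(X)$, and $\widetilde X$ is useful when equality holds.
\end{proof}

Let $X$ be a piece with frame $T$, and let $A\subseteq T$.
For $Y\subseteq X$, put $\chi(Y)=|A\sd\partial Y|$.
The ports shared by two steps contribute the cut function of a multigraph on the blocks, and each port of $T$ contributes a modular term.
So $\chi$ is submodular and has a unique inclusion-minimal minimizer, which we denote by $Y(X,A)$.
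We say that $X$ is \emph{$A$-empty} if $Y(X,A)=\emptyset$, \emph{$A$-full} if $Y(X,A)=X$, and \emph{$A$-cut} otherwise.
Since $\chi(\emptyset)=|A|$ and $\chi(X)=|T|-|A|$, we have:
\begin{equation}
\label{eq:side}
\text{$X$ is not $A$-full if $|A|\le|T|/2$, and is not $A$-empty if $|A|>|T|/2$.}
\end{equation}

\begin{lemma}
\label{lem:factor}
Let $X$ be partitioned into pieces $X'$ and $X''$, with frames $T'$ and $T''$.
Put $A'=A\cap T'$ and $A''=(A\sd T')\cap T''$.
Then $Y(X,A)=X'$ if and only if $X'$ is $A'$-full and $X''$ is $A''$-empty.
In this case $|T'|\le|T|$ and $|T''|\le|T|$.
\end{lemma}

\begin{proof}
The ports of $A\setminus T'$ belong to no step of $X'$.
So, for $Y\subseteq X'$, the values $\chi(Y)$ and $|A'\sd\partial Y|$ differ by a constant.
For $Y\subseteq X''$ we have $\chi(X'\cup Y)=|(A\sd T')\sd\partial Y|$.
The ports of $(A\sd T')\setminus T''$ belong to no step of $X''$, so this differs from $|A''\sd\partial Y|$ by a constant.
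The two conditions of the lemma therefore say that $\chi(Y)>\chi(X')$ for all $Y\subsetneq X'$, and that $\chi(Y)\ge\chi(X')$ for all $Y\supseteq X'$.

They clearly hold if $Y(X,A)=X'$.
Conversely, they give for every $Y\subseteq X$
\[
\chi(Y)\ \ge\ \chi(Y\cap X')+\chi(Y\cup X')-\chi(X')\ \ge\ \chi(Y\cap X')\ \ge\ \chi(X'),
\]
and the last inequality is strict unless $X'\subseteq Y$. Hence $Y(X,A)=X'$.

Finally, $|T'|\le|A|+\chi(X')\le|A|+\chi(X)=|T|$.
In the same way, $|T''|=|T\sd T'|\le|T\setminus A|+\chi(X')\le|T\setminus A|+\chi(\emptyset)=|T|$.
\end{proof}

\begin{lemma}
\label{lem:cut}
Let $X$ be a useful piece whose frame $T$ has at least $\theta$ ports.
Then every vertex hosts at most $h$ ports of $T$, and $X$ is $A_T$-cut.
\end{lemma}

\begin{proof}
The steps of $X$ belong to an optimal system $\W$, which is $h$-packed.
Distinct ports are distinct visits of $\W$, which gives the first statement.

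Take $U$ from Lemma~\ref{lem:bisect}, and let $Y$ be the set of blocks of $X$ whose edge has both ends in $U$.
A port located outside $U$ is in neither $\partial Y$ nor $T_U$.
If a port is located in $U$ and none of its steps in $X$ crosses between $U$ and $V\setminus U$, then all these steps are in $Y$. Such a port is in $\partial Y$ if and only if it is in $T_U$.
A crossing step has only one port in $U$, so $|\partial Y\sd T_U|\le\cross_\W(U)$.
It follows that $|A_T\sd\partial Y|<|T|/2$.
As $\emptyset$ and $X$ both have value $|T|/2$, neither is a minimizer.
\end{proof}

\subsection{The algorithm}

A frame is \emph{small} if it has at most $\theta+4h$ ports, and a split is small if both of its frames are.
Root frames and frames of single blocks are small.
A \emph{first block} of a frame $T$ is a block $b$ that uses the lexicographically first slot of $T$, and such that $\partial b=T$ or $(\partial b,T\sd\partial b)$ is a split of $T$.
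In Algorithm~\ref{alg:count}, an empty minimum is $\infty$ and an empty sum is $0$.

\begin{algorithm}[t]
\caption{Weighted count of the optimal systems}
\label{alg:count}
\begin{algorithmic}[1]
\State Compute $\kappa(b)$ for all blocks $b$; set $\Cost[\emptyset]\gets0$ and $\All[\emptyset]\gets1$
\For{each small frame $T$, by increasing number of slots}
  \State $\Cost[T]\gets$ the minimum of all $\gamma(b)$ with $\partial b=T$
  \Statex \hspace{3.2em}and of all $\Cost[T']+\Cost[T'']$ with $(T',T'')$ a small split of $T$
  \State $\mathcal S\gets$ the small splits $(T',T'')$ of $T$ with $\Cost[T']+\Cost[T'']=\Cost[T]<\infty$
  \For{each $A\subseteq T$}
    \State $\Mid[T,A]\gets\sum_{(T',T'')\in\mathcal S}\Full[T',A\cap T']\cdot\Emp[T'',(A\sd T')\cap T'']$
  \EndFor
  \If{$|T|<\theta$}
    \State $\mathcal B\gets$ the first blocks $b$ of $T$ with $\gamma(b)+\Cost[T\sd\partial b]=\Cost[T]<\infty$
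    \State $\All[T]\gets\sum_{b\in\mathcal B}\kappa(b)\cdot\All[T\sd\partial b]$
  \ElsIf{every vertex hosts at most $h$ ports of $T$}
    \State $\All[T]\gets\Mid[T,A_T]$
  \Else
    \State $\All[T]\gets0$
  \EndIf
  \For{each $A\subseteq T$}
    \If{$|A|\le|T|/2$}
      \State $\Full[T,A]\gets0$; \ $\Emp[T,A]\gets\All[T]-\Mid[T,A]$
    \Else
      \State $\Emp[T,A]\gets0$; \ $\Full[T,A]\gets\All[T]-\Mid[T,A]$
    \EndIf
  \EndFor
\EndFor
\State \textbf{Return} the sum of $\All[T]$ over the root frames $T$ that minimize $\Cost[T]$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness of Algorithm~\ref{alg:count}]
\label{lem:correct}
Algorithm~\ref{alg:count} returns $Z$.
\end{lemma}

\begin{proof}
Since pieces glue along splits, every finite entry $\Cost[T]$ is the cost of some piece with frame $T$.
We prove three claims for every small useful frame $T$, by induction on its number of slots.
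The other entries of the ring-valued tables will play no role.

\medskip\noindent
(1) \emph{$\Cost[T]=\mu(T)$.}

We already know that $\Cost[T]\ge\mu(T)$.
Let $X$ be a useful piece with frame $T$.
If $X$ is a single block, then $\Cost[T]\le\gamma(X)=\mu(T)$.
Otherwise $X$ can be partitioned into two pieces with small frames.
If $|T|<\theta$, we separate one block, which has at most $4h$ ports.
If $|T|\ge\theta$, we separate $Y(X,A_T)$ and use Lemmas~\ref{lem:cut} and~\ref{lem:factor}.
Both parts are useful, so induction and Lemma~\ref{lem:exchange} give $\Cost[T]\le\gamma(X)=\mu(T)$.

\medskip\noindent
(2) \emph{$\Mid[T,A]$ is the sum of $\kappa(X)$ over the useful $A$-cut pieces $X$ with frame $T$.}

Let $(T',T'')\in\mathcal S$.
Pieces that realize $\Cost[T']$ and $\Cost[T'']$ glue to a piece of cost $\mu(T)$, which is useful.
So $T'$ and $T''$ are useful, and $\mu(T')+\mu(T'')=\mu(T)$ by induction.
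By Lemma~\ref{lem:exchange}, any two useful pieces with frames $T'$ and $T''$ glue to a useful piece.
Conversely, if a useful piece with frame $T$ is partitioned into two pieces with small frames, then the resulting split is in $\mathcal S$.

Now expand the products in $\Mid[T,A]$, using claim~(3) for $T'$ and $T''$.
By Lemma~\ref{lem:factor}, the terms correspond bijectively to the pairs $(Y(X,A),\,X\setminus Y(X,A))$ with $X$ useful, $A$-cut and of frame $T$.
The term of such a pair is $\kappa(X)$.

\medskip\noindent
(3) \emph{$\All[T]$ is the sum of $\kappa(X)$ over the useful pieces with frame $T$. The entries $\Full[T,A]$ and $\Emp[T,A]$ are the same sum restricted to the $A$-full and to the $A$-empty pieces.}

If $|T|\ge\theta$, the statement on $\All[T]$ follows from~(2) and Lemma~\ref{lem:cut}.
Suppose that $|T|<\theta$.
A useful piece with frame $T$ has exactly one block $b$ that uses the first slot of $T$.
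The remainder is empty or is a useful piece with the small frame $T\sd\partial b$, so $b\in\mathcal B$.
Conversely, let $b\in\mathcal B$.
If $\partial b=T$, then $\{b\}$ is useful.
Otherwise, as in~(2), the frame $T\sd\partial b$ is useful, and adding $b$ to any useful piece with this frame gives a useful piece with frame $T$.
This proves the statement on $\All[T]$.

Every piece is exactly one of $A$-full, $A$-empty and $A$-cut.
The two remaining statements thus follow from claim~(2) and from~\eqref{eq:side}.

\medskip
By claim~(1) and Lemma~\ref{lem:expand}, the minimum of $\Cost[T]$ over the root frames is $\opt$.
It is attained exactly by the frames of the complete pieces of cost $\opt$.
By claim~(3) and Lemmas~\ref{lem:exchange} and~\ref{lem:expand}, the returned value is $Z$.
\end{proof}

\begin{lemma}
\label{lem:time}
Algorithm~\ref{alg:count} performs $(hn)^{O(h\log h)}$ operations.
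\end{lemma}

\begin{proof}
There are $(hn)^{O(1)}$ ports and steps.
Hence there are $(hn)^{O(h)}$ blocks, each with at most $(2h)^{2h}$ partitions.
There are $(hn)^{O(\theta)}$ small frames, each with $2^{O(\theta)}$ subsets.
Every minimum and every sum in the main loop ranges over blocks or over pairs of small frames, and $A_T$ is found in polynomial time.
It remains to recall that $\theta=O(h\log h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Run Algorithm~\ref{alg:count} and apply Lemmas~\ref{lem:correct} and~\ref{lem:time}.
\end{proof}

\section{Compliant distances}
\label{sec:dist}

Theorem~\ref{th:main} handles every distance that can be read from a few counters summed over the edges.

\subsection{From counting to diversity}

\begin{definition}[dimension]
An $r$-distance function has \emph{dimension} $q$ if
\[
\dist(S_1,\dots,S_r)=\Phi\Big(\sum_{e\in E}\varphi_e(\{i:e\in S_i\})\Big)
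\]
for a function $\Phi$ and polynomial-time computable maps $\varphi_e:2^{[1,r]}\to[0,r^2]^q$ with $\varphi_e(\emptyset)=0$.
The argument of $\Phi$ is the \emph{profile} of $(S_1,\dots,S_r)$.
We require that $\Phi(\cdot)\ge d$ can be tested in time $n^{O(q)}$.
\end{definition}

Suppose that the $k$ demands are divided into $r$ non-empty groups.
For a system $\W$, let $S_i(\W)$ be the set of edges used by the walks of group $i$.
The profile of $\W$ is that of $(S_1(\W),\dots,S_r(\W))$.

\begin{lemma}
\label{lem:profile}
Assume the conditions of Theorem~\ref{th:main} on the functions $\gamma_e$, and that each required evaluation of $\gamma_e$ takes time $(hn)^{O(h)}$.
Let $\dist$ have dimension $q$.
In time $(hn)^{O(q+h\log h)}$, one can count the optimal systems with each profile.
Within the same bound one can find, for each profile that occurs, the sets $S_1(\W),\dots,S_r(\W)$ of an optimal system $\W$ with this profile.
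\end{lemma}

\begin{proof}
Take $\mathcal R=\mathbb Z[\xi_1,\dots,\xi_q]$.
Let $\omega_e(x)$ be the monomial with exponent vector $\varphi_e(J)$, where $J$ is the set of groups that contain a demand $j$ with $x_j>0$.
The coefficients of $Z$ are the required counts.

We bound the polynomials that the algorithm computes, including those for frames that are not useful.
Let $Q=(hn)^{O(h\log h)}$ bound the number of terms in~\eqref{eq:kappa}, and the total number of terms in the sums that define one table entry.
By induction, a value attached to a block or a frame with $s$ slots has degree at most $sr^2$ in each variable.
The absolute values of its coefficients sum to at most $Q^{s-1}$ for a block and $Q^{2s-1}$ for a frame.
As $s\le km$, a ring operation takes time $(hn)^{O(q)}$.

To find a witness, fix a profile that occurs.
We can \emph{forbid} a pair $(j,e)$ by setting $\omega_e(x)=0$ whenever $x_j>0$. This does not change the costs.
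Consider the pairs one at a time, and forbid each pair for good if the count of the profile stays positive.
At the end some optimal system $\W$ with this profile survives.
It uses every pair that is not forbidden, since an unused pair would have been forbidden when it was considered.
So these pairs determine the sets $S_i(\W)$.
\end{proof}

\subsection{Classical distance functions}

For non-empty sets $S$ and $S'$, recall that
\[
\texttt{Ham}(S,S')=|S\sd S'|,\qquad
\texttt{Jac}(S,S')=\frac{|S\sd S'|}{|S\cup S'|},\qquad
\texttt{Ots}(S,S')=1-\frac{|S\cap S'|}{\sqrt{|S|\,|S'|}} .
\]
The prefixes \texttt{Min} and \texttt{Sum} denote the minimum and the sum over all pairs of solutions.
The function \texttt{disjoint} is $1$ on pairwise disjoint tuples and $0$ on the others.

\begin{lemma}
\label{lem:dim}
The functions \texttt{disjoint} and \texttt{SumHam} have dimension $1$.
The functions \texttt{MinHam}, \texttt{MinJac}, \texttt{SumJac}, \texttt{MinOts} and \texttt{SumOts} have dimension $\binom{r+1}{2}$.
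Every polynomial-time computable function of the cardinalities of the $2^r-1$ regions of the Venn diagram has dimension $2^r-1$.
\end{lemma}

\begin{proof}
Take $\varphi_e(J)=\binom{|J|}{2}$ for \texttt{disjoint}, and $\varphi_e(J)=|J|(r-|J|)$ for \texttt{SumHam}.

For the second list, use one coordinate for each pair $i\le i'$, equal to $1$ if $\{i,i'\}\subseteq J$ and to $0$ otherwise.
The profile then lists all the numbers $|S_i\cap S_{i'}|$, including the sizes $|S_i|$.
For \texttt{MinOts} and \texttt{SumOts}, the comparison with $d$ involves only the $r$ radicals $\sqrt{|S_i|}$.
Eliminating them one at a time by squaring decides it in time $2^{O(r)}n^{O(1)}$.

For the last statement, use one indicator coordinate for each non-empty $J\subseteq[1,r]$.
\end{proof}

\section{Application examples}
\label{sec:ex}

Theorem~\ref{th:main} is about walks, so we first extend the costs of a network instance $I$ to walks.
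Let $I$ have $p$ demands and distortion $\alpha$, and let $\opt(I)$ be the minimum cost of a routing.
View $x\in\N^p$ as a multiset of demands.
Let $\hat c_e(x)$ be the minimum of $\sum_J c_e(J)$ over the partitions of this multiset into sets $J$.
Then $\hat c_e$ is subadditive and agrees with $c_e$ on sets.
For a system $\W$, let $J_e$ be the set of demands whose walk uses $e$.
We call $\W$ \emph{optimal for $I$} if it minimizes $\sum_e\hat c_e(x_e(\W))$.

\begin{lemma}
\label{lem:walks}
\leavevmode
\begin{enumerate}
\item[(a)] Every system satisfies $\sum_ec_e(J_e)\ge\opt(I)$, with equality if it is optimal for $I$.
\item[(b)] The edge sets of the systems that are optimal for $I$ are exactly the sets $S$ with $(I,S)\vdash\Pnet$.
\item[(c)] If a walk of an optimal system traverses $e$ exactly $a$ times, then $a\,w(e)\le c_e(J_e)$, and so $a\le\alpha p$.
\item[(d)] If $I$ is concave, all the walks of an optimal system are trails.
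\end{enumerate}
\end{lemma}

\begin{proof}
Subadditivity gives $\hat c_e(x_e(\W))\ge c_e(J_e)$.
Shortening each walk to a path and using monotonicity gives $\sum_ec_e(J_e)\ge\opt(I)$.
A routing of minimum cost attains equality everywhere.
So it is optimal for $I$, and every optimal system attains equality everywhere too. This proves~(a).

Shortening an optimal system gives a routing of minimum cost.
It uses the same edges, since dropping an edge would save at least its weight. This proves~(b).

In~(c), every partition of $x_e(\W)$ into sets has at least $a$ parts.
Hence $a\,w(e)\le\hat c_e(x_e(\W))=c_e(J_e)\le\alpha p\,w(e)$.

If $I$ is concave, then $c_e(J)+c_e(J')\ge c_e(J\cup J')+c_e(J\cap J')$.
If a walk repeats $e$, every partition of $x_e(\W)$ has two intersecting parts.
Then $\hat c_e(x_e(\W))>c_e(J_e)$, and the system is not optimal. This proves~(d).
\end{proof}

Given a walk $W$ that visits a set $B$, let $W_B$ be its subwalk from the first visit to $B$ to the last one.
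Cutting $W_B$ at every visit to $B$ divides it into \emph{excursions}.
If we delete the edges and inner visits of $a$ excursions, at most $a+1$ subwalks remain.
They start and end in $B$ and contain all the visits of $W$ to $B$.

\subsection{Directed Steiner Network and concave costs}
\label{sec:concave}

In an optimal network, a demand can make long detours along edges that other demands already pay for.
The next lemma limits these detours. Its proof moves all the demands off them at the same time.

\begin{lemma}
\label{lem:concave}
Let $I$ be a concave instance with $p$ demands and distortion $\alpha$.
Every system that is optimal for $I$ is $3\alpha p^2$-packed.
\end{lemma}

\begin{proof}
Let $B$ have diameter at most $\Delta$, and let $W$ be a walk of the system that visits $B$.
It is a trail, by Lemma~\ref{lem:walks}(d).
It suffices to cover its visits to $B$ by at most $2p+1$ stretches of total length at most $2\alpha p\Delta$.
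If $\Delta\ge\Lambda$, the single stretch $W_B$ will do.
So assume that $\Delta<\Lambda$.
Then there is a path of length at most $\Delta$ from any vertex of $B$ to any other, which we call a \emph{connector}.
By subadditivity, letting one demand use a connector adds at most $\alpha\Delta$ to $\sum_ec_e(J_e)$.

For an edge $e$ of $W_B$, let $\eta(e)=c_e(|J_e|)-c_e(|J_e|-1)\ge0$.
Removing $W_B$ from the trail $W$ saves $\sum_{e\in W_B}\eta(e)$, and one connector repairs the walk.
By Lemma~\ref{lem:walks}(a),
\begin{equation}
\label{eq:marginal}
\sum_{e\in W_B}\eta(e)\le\alpha\Delta .
\end{equation}

We now start again from the original system, and reroute every walk $W_j$ that uses an edge of $W_B$, including $W$ itself.
Let $u$ be the vertex where its first traversal of such an edge starts, and let $P$ be the excursion of $W$ that contains this edge.
Let $v$ be the vertex where its last such traversal ends, and let $P'$ be the excursion that contains that edge.
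We \emph{mark} $P$ and $P'$.
The new walk follows $W_j$ up to $u$, then $P$ from $u$ to the end of $P$, then a connector to the start of $P'$, then $P'$ up to $v$, and finally the rest of $W_j$.
At most $2p$ excursions are marked in total.

Consider the change in $\sum_ec_e(J_e)$ before the connectors are added.
\begin{itemize}
\item An edge outside $W_B$ gains no demand, so its cost does not increase.
\item An edge $e$ of an unmarked excursion is no longer used, which saves at least $w(e)$.
\item An edge $e$ of a marked excursion carries at most $p$ demands. By concavity, its cost increases by at most $(p-1)\eta(e)$.
\end{itemize}
By~\eqref{eq:marginal}, the increases sum to at most $(p-1)\alpha\Delta$, and the connectors add at most $p\alpha\Delta$.
By Lemma~\ref{lem:walks}(a), the unmarked excursions therefore have total length at most $2\alpha p\Delta$.
Deleting the marked excursions from $W_B$ gives the required stretches.
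\end{proof}

\begin{theorem}
\label{th:concave}
Let $\dist$ have dimension $q$.
On a mixed graph with $r$ concave instances, each with at most $p$ demands and distortion $\alpha$, \textsc{$\dist$-Diverse Networks} can be solved deterministically in time
\[
(\alpha n)^{O(q+h\log h)},\qquad\text{where } h=3\alpha rp^2 .
\]
Within the same bound one can list all the profiles of tuples of solutions, with a witness for each.
In particular, for \textsc{Directed Steiner Network} the time is $n^{O(q+rp^2\log(2rp))}$.
\end{theorem}

\begin{proof}
Put the demands of the $r$ instances together, with one group per instance.
Let $\gamma_e$ be the sum of the $r$ functions $\hat c_e$, each applied to the coordinates of its own group.
It is subadditive, and can be evaluated by enumerating partitions.
A system is optimal if and only if its part in each group is optimal for the corresponding instance.
By Lemma~\ref{lem:concave}, it is then $h$-packed.
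By Lemma~\ref{lem:walks}(b), the tuples $(S_1(\W),\dots,S_r(\W))$ of the optimal systems are exactly the tuples of solutions.
Apply Lemma~\ref{lem:profile}, and test $\Phi(\cdot)\ge d$ on each profile that occurs.
\end{proof}

\paragraph{Discussion.}
With $p=1$ and $\alpha=1$, the optimal systems are the tuples of shortest paths.
Lemma~\ref{lem:profile} then counts the $r$-tuples of edge-disjoint shortest paths in time $n^{O(r\log(2r))}$.
Polynomiality of the decision version is due to~\cite{CQW26,LRS26,Ami26}; the bound in~\cite{Ami26} is $n^{O(r^2)}$.

The case $p=2$ is already different.
Take vertices $a_i$ and $b_i$ for $i\in[1,\ell]$, and arcs $a_ib_i$ of weight $4$.
Add arcs $b_ia_j$, of weight $1$ if $|i-j|=1$ and of weight $5$ if $|i-j|=2$.
The demands are $(a_1,b_\ell)$ and $(a_\ell,b_1)$.
A Steiner network must cross each gap between consecutive indices in both directions.
This costs $1$ per gap and direction, plus $3$ for each arc of weight $5$.
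Omitting an arc $a_ib_i$ saves $4$, but forces both arcs of weight $5$ that jump over $i$.
So the unique optimum consists of all the arcs of weight $1$ and $4$.
Each of its paths with four arcs contains a subpath of length $6$ whose ends are joined by an arc of weight $5$.
This network therefore cannot be split into a bounded number of shortest paths.

The bounds on $r$, $p$ and $\alpha$ are all needed, unless $\mathrm P=\mathrm{NP}$.
For $r$ this is shown in~\cite{ET98}, and for $p$ it follows from \textsc{Steiner Tree}.
For $\alpha$, take a 3-CNF formula and create vertex-disjoint arcs, one for each occurrence of a literal.
Build a first chain with, for each variable, two parallel paths with equally many arcs, which pass through its positive and its negative occurrences respectively.
Build a second chain with, for each clause, three parallel paths of three arcs whose middle arcs are its occurrences.
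Let $w=1$ on all arcs. Instance $i\in\{1,2\}$ joins the ends of chain $i$, and pays $1$ on the arcs of this chain and $|E|+1$ elsewhere.
Its solutions are the end-to-end paths of its chain.
Two disjoint solutions exist exactly when the formula is satisfiable, with the first path running through the false literals.

Finally, the exponent must depend on both $r$ and $p$, unless $\mathrm{FPT}=\mathrm W[1]$.
The problem is W[1]-hard in $r$ for $p=1$ and \texttt{MinHam}~\cite{FKU24}, and in $p$ for $r=1$~\cite{GNS11}.

\subsection{Undirected networks with subadditive costs}

In undirected graphs, concavity can be dropped.

\begin{lemma}
\label{lem:undirected}
Let $I$ be a network instance with $p$ demands and distortion $\alpha$ on an undirected graph.
Every system that is optimal for $I$ is $6\alpha p^3$-packed.
\end{lemma}

\begin{proof}
Let $B$ have diameter at most $\Delta$.
If $\Delta\ge\Lambda$, each walk has length at most $\alpha p\Delta$ by Lemma~\ref{lem:walks}(c), and one stretch per walk suffices.
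Otherwise, let $B^+$ be the set of vertices at distance at most $\Delta$ from $B$.
Any two vertices of $B^+$ are joined by a path of length at most $3\Delta$.

In each walk $W$ that visits $B^+$, replace $W_{B^+}$ by such a path.
The retained parts of the walks use at most $2p$ edges with an end in $B^+$.
Call these edges \emph{exceptional}, and let $F$ be the set of the other edges with an end in $B^+$.
The new paths cost at most $3\alpha p\Delta$.
So Lemma~\ref{lem:walks}(a) gives $\sum_{e\in F}c_e(J_e)\le3\alpha p\Delta$ for the original system.
By Lemma~\ref{lem:walks}(c), each original walk spends length at most $3\alpha p\Delta$ on $F$.

Now consider the excursions of one original walk with respect to $B$.
By Lemma~\ref{lem:walks}(c), at most $2\alpha p^2$ of them use an exceptional edge.
Any other excursion that leaves $B^+$ spends length more than $\Delta$ on $F$, so there are at most $3\alpha p$ of these.
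Delete the excursions of both kinds.
At most $1+2\alpha p^2+3\alpha p\le6\alpha p^2$ stretches remain.
They use only edges of $F$, so their total length is at most $3\alpha p\Delta$.
Summing over the $p$ walks proves the lemma.
\end{proof}

\begin{theorem}
\label{th:undirected}
Let $\dist$ have dimension $q$.
On an undirected graph with $r$ network instances, each with at most $p$ demands and distortion $\alpha$, \textsc{$\dist$-Diverse Networks} can be solved deterministically in time $(\alpha n)^{O(q+h\log h)}$, where $h=6\alpha rp^3$.
Within the same bound one can list all the profiles of tuples of solutions, with a witness for each.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{th:concave}, with Lemma~\ref{lem:undirected} in place of Lemma~\ref{lem:concave}.
\end{proof}

\paragraph{Discussion.}
This covers survivable network design with a fixed total requirement, when several copies of an edge may be bought.
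A request for $a$ edge-disjoint paths between two vertices becomes a set $D$ of $a$ identical demands, and we put $c_e(J)=w(e)\max_D|J\cap D|$.
The distance is then measured between the sets of edges that are bought at least once.

\subsection{Minimum Steiner Tree}

We return to the example of~\cite{BRV26}.
Here the solutions do split into few shortest paths, which gives a smaller exponent and an exact count.

\begin{theorem}
\label{th:steiner}
Let $G$ be a connected undirected graph with positive weights.
Let $K_1,\dots,K_r$ be sets of between $2$ and $t$ terminals, and let $\dist$ have dimension $q$.
Consider the tuples $(S_1,\dots,S_r)$ in which $S_i$ is the edge set of a minimum Steiner tree for $K_i$.
In time $n^{O(q+rt\log(rt))}$, one can count the tuples with each profile, and find a tuple for each profile that occurs.
\end{theorem}

\begin{proof}
A \emph{skeleton} for $K_i$ is a tree on a vertex set between $K_i$ and $V$ in which every non-terminal has degree at least $3$.
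Its edges need not belong to $G$, and its weight is the sum of $\delta(u,v)$ over its edges $uv$.
A skeleton has at most $2t-2$ vertices, so there are $n^{O(t)}$ of them.
Replacing its edges by shortest paths gives a connected subgraph that contains $K_i$.
Hence its weight is at least that of a minimum Steiner tree.

Suppressing the non-terminals of degree $2$ in a minimum Steiner tree gives a skeleton of minimum weight, and a shortest path for each edge of this skeleton.
Conversely, take a skeleton of minimum weight and any such paths.
As the weights are positive, the paths are edge-disjoint and their union is a minimum Steiner tree.
This tree has as many edges as the subdivided skeleton, and so as many vertices, which means that no two vertices were identified.
The two constructions are therefore inverse bijections.

Enumerate the $n^{O(rt)}$ tuples of skeletons of minimum weight.
For each tuple, orient the edges of the $i$-th skeleton arbitrarily and make them the demands of group $i$.
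With $\gamma_e(x)=w(e)\sum_jx_j$, the optimal systems are the tuples of shortest paths, and they are $2rt$-packed.
Apply Lemma~\ref{lem:profile} and add up the counts.
\end{proof}

\paragraph{Discussion.}
By Lemma~\ref{lem:dim}, the seven distances of~\cite{BRV26} are all handled in time $n^{O(r^2+rt\log(rt))}$.
Neither the number of edges of the trees nor the threshold $d$ appears in the exponent.
For very small trees, the fixed-parameter algorithms of~\cite{Kum25,BRV26,ACN26} remain preferable.

\section{Conclusion}
\label{sec:conclusion}

For the network design problems above, fixing the numbers of solutions and demands, and the distortion, is enough to make exact diversity polynomial.
Baste, Robin and Voge ask whether their assumption that all solutions have the same size can be relaxed.
Our results dispense with it for these problems, but they do not settle the question for an arbitrary completion algorithm.
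We also do not know whether concavity is needed in digraphs, or whether the factor $p^2$ in the exponent of Theorem~\ref{th:concave} can be lowered to $p$.

\end{document}
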